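# Fast Rates for Kernel Logistic Regression under Unknown Instance-Dependent Label Noise, without Anchor Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-class classification from one noisy label per example, where the noise probabilities are unknown and may depend on both the class and the instance. Existing non-parametric rates for unknown asymmetric noise require anchor points, at which the clean label is almost certain. We show that anchor points are unnecessary when the logits are entire functions, as in Gaussian kernel logistic regression. For bounded entire logits of finite order, and a dense class of noise mechanisms, it is enough that no log-odds function is constant. Under Tsybakov's margin condition with exponent $\alpha$, the minimax excess risk is

$$n^{-\frac{1+\alpha}{2}+\Theta\left(\frac{\log\log\log n}{\log\log n}\right)},$$

and maximum likelihood attains it. Relative to clean labels, unknown noise therefore costs less than every power of $n$ and more than every power of $\log n$. The main tool is a quantitative form of Borel's theorem on the linear independence of exponentials.

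## 1. Introduction

An unpredictable training label has two possible explanations: the classes overlap, or the annotator makes mistakes. Any theory of unknown label noise needs an assumption that tells these apart.

Reeve & Kabán (2019a) asked whether unknown asymmetric noise makes classification statistically harder. They proved that a robust kNN classifier attains the noise-free minimax rate up to a logarithm, subject to two structural restrictions. First, the noise may not depend on the instance. Second, the regression function must satisfy the *range assumption*: its infimum is $0$ and its supremum is $1$. This anchor point condition fails whenever the features leave some doubt about every example. Finite-dimensional logistic models can be identified without it (Hausman et al., 1998; Zhang et al., 2026). We are not aware of a corresponding theory for a model that can approximate every continuous regression function.

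Here we remove both restrictions for a family of such models, which includes Gaussian kernel logistic regression. The requirement that the regression function fill its whole range is replaced by the requirement that the log-odds be non-constant. For any number of classes, we prove that an instance-dependent transition matrix is identifiable and that maximum likelihood estimates it uniformly at rate $n^{-1/2+o(1)}$. The resulting classifier has the same minimax exponent as with clean labels. We also determine the exact order of the $o(1)$ term. The lower bound already holds for instance-independent noise, so dependence on the instance does not change this order.

Our smoothness assumption is much stronger than that of Reeve & Kabán, and our theorem does not contain theirs. Section 5 shows that a strong assumption is needed: even analyticity on an arbitrarily large bounded domain does not identify the noise.

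## 2. Problem Setup

Let $\mathcal X=[-1,1]^d$ and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. The clean pair $(X,Y)$ has marginal $\mu$ on $\mathcal X$ and regression function $\eta_j(x)=\mathbb P[Y=j\mid X=x]$. The excess risk of a classifier $\phi$ is

$$\mathcal E(\phi)=\int\Big(\max_j\eta_j(x)-\eta_{\phi(x)}(x)\Big)\,d\mu(x).$$

We observe $n$ independent copies of $(X,\tilde Y)$, where

$$T_{ij}(x)=\mathbb P[\tilde Y=i\mid Y=j,\,X=x]$$

is an unknown transition matrix. The corrupted regression function is then

$$\pi(x)=T(x)\eta(x).$$

We write $\eta=\operatorname{softmax}(f)$, meaning $\eta_j=e^{f_j}/\sum_le^{f_l}$, and call the $f_j$ logits.

For a vector or matrix, $|\cdot|$ is the largest modulus of an entry. We put $\|F\|_S=\sup_S|F|$ for a set $S$, and $\|F\|_r=\sup\{|F(z)|:z\in\mathbb C^d,\ |z|\le r\}$ for a number $r$. Let $\mathcal F(B)$ be the set of entire functions on $\mathbb C^d$, real on $\mathbb R^d$, such that

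$$\|F\|_r\le\exp(Br^B)\qquad\text{for all }r\ge1.$$

An entire function has *finite order* if it obeys such a bound for some $B$.

## 3. Approach – roadmap

Consider first two classes with constant flip probabilities $p_1=T_{21}$ and $p_2=T_{12}$, where $p_1+p_2<1$. Then

$$\pi_1=p_2+\frac{1-p_1-p_2}{1+e^{f_2-f_1}}.$$

Under the range assumption, $p_2$ and $1-p_1$ are the endpoints of the range of $\pi_1$. Suppose instead that $f_2-f_1$ is entire and non-constant. The meromorphic continuation of $\pi_1$ never takes the values $p_2$ and $1-p_1$, and by Picard's theorem it takes every other value. So the *complex* range determines the noise, however short the real range may be.

The difficulty is to make this stable under sampling error, and to extend it to many classes and variable noise. Analytic continuation is used only in the analysis. The learner simply fits the logits and the noise jointly, over the parameter set $\Theta$ defined below.

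> **Algorithm 1: Joint maximum likelihood**
>
> 1. Choose $(\hat f,\hat T)$ to maximise $\sum_{t=1}^n\log\big[T(X_t)\operatorname{softmax}(f(X_t))\big]_{\tilde Y_t}$ over $\Theta$, or over any closed subset of $\Theta$ containing the true parameter.
> 2. Set $\hat\eta=\operatorname{softmax}(\hat f)$ and $\hat\pi=\hat T\hat\eta$.
> 3. Predict $\hat\phi(x)\in\arg\max_j\hat\eta_j(x)$.

With Gaussian kernel logits and constant $T$, this is a norm-constrained form of the robust kernel logistic regression of Bootkrajang & Kabán (2014). Goldberger & Ben-Reuven (2017) use the same likelihood for neural networks.

### 3.1 Main Assumptions and Relation to Previous Work

One constant $B\ge2$ serves in all the assumptions, each of which weakens as $B$ grows.

**Assumption 1** (Informative labels). For all $x\in\mathcal X$, we have $|\det T(x)|\ge1/B$, and $T_{ii}(x)\ge T_{ij}(x)+1/B$ whenever $j\ne i$.

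For two classes this reads $p_1(x)+p_2(x)\le1-1/B$.

**Assumption 2** (Entire model). On $\mathcal X$ we have $\eta=\operatorname{softmax}(f)$ and $T=A/a$, where $f_j,A_{ij},a\in\mathcal F(B)$ and $a\ge1/B$ on $\mathcal X$.

For example, $T$ may be constant, polynomial or rational, or its columns may be softmaxes of polynomials.

**Assumption 3** (Non-constant log-odds). We have $|f_j|\le B$ on $\mathbb R^d$, and $\|\nabla(f_i-f_j)\|_{\mathcal X}\ge1/B$ whenever $i\neq j$.

Let $\Theta$ be the set of parameters $\theta=(f,A,a)$ satisfying Assumptions 1 and 2, and let $\Theta_*$ be the subset that also satisfies Assumption 3. By Montel's theorem, both are compact under locally uniform convergence. We call $\theta$ *non-polynomial* if no difference $f_i-f_j$ with $i\ne j$ is a polynomial. Bounded polynomials are constant, so every member of $\Theta_*$ is non-polynomial.

Our main example is the reproducing kernel Hilbert space $\mathcal H$ of the Gaussian kernel $e^{-\gamma(x-y)\cdot(x-y)}$. It has the orthonormal basis

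$$\sqrt{(2\gamma)^{\nu_1+\dots+\nu_d}/\nu!}\;\,x^\nu e^{-\gamma x\cdot x},\qquad\nu\in\mathbb N_0^d\tag{1}$$

(Steinwart et al., 2006). By Cauchy–Schwarz, each $h\in\mathcal H$ is entire, with $|h(z)|\le\|h\|_{\mathcal H}\exp(2\gamma d|\operatorname{Im}z|^2)$. By *Gaussian kernel logits* we mean $f_j=b_j+h_j$ with $|b_j|+\|h_j\|_{\mathcal H}\le B$. They are bounded by $B$ on $\mathbb R^d$, and lie in $\mathcal F(B)$ once $B$ is large in terms of $\gamma d$. As $B$ grows, our models uniformly approximate every continuous $\eta$ and every continuous $T$ satisfying Assumption 1.

**Assumption 4** (Mass on one cube). There is a cube in $\mathcal X$ of side $1/B$ on which $\mu$ is at least $1/B$ times Lebesgue measure.

Let $\operatorname{gap}(x)$ be the smallest positive number of the form $\max_l\eta_l(x)-\eta_j(x)$, or $\infty$ if there is none.

**Assumption 5** (Margin condition; Mammen & Tsybakov, 1999). For a given $\alpha\ge0$ and all $\xi>0$, we have $\mu(\operatorname{gap}\le\xi)\le B\xi^\alpha$.

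In every model in $\Theta$, the class probabilities are bounded away from zero. Thus every such model violates the range assumption and mutual irreducibility (Menon et al., 2015; Blanchard et al., 2016), on which the rates of Scott (2015) and Reeve & Kabán (2019a;b) rest. It also violates the sufficiently scattered condition of Li et al. (2021). The multi-class bounds of de Juan et al. (2026) apply without anchor points, but then contain a bias that does not vanish.

The closest identification results are parametric. Hausman et al. (1998) and Ward et al. (2009) use a known link function to recover constant mislabelling proportions. Zhang et al. (2026) prove identifiability and root-$n$ consistency for multinomial logistic models with a fixed finite basis and constant noise. For instance-dependent noise, Cannings et al. (2020) obtain rates when the noise preserves the decision boundary, which we do not require. Liu et al. (2023) show that three noisy labels are needed to identify the noise at an isolated instance. In our setting, one label suffices because smoothness links the instances.

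### 3.2 Notation and tools

Throughout, $Q$ is a closed axis-parallel cube in $\mathcal X$ of side at least $1/B$, and $\partial$ is a coordinate derivative. Polydiscs are closed and have equal radii. We abbreviate

$$\bar L=L/\log L,\qquad\tau_n=\frac{\log\log\log n}{\log\log n}.$$

Constants $C,c>0$ may change between occurrences. They depend only on $d,K,B$, and on $\alpha,\gamma$ where these appear. Sums, products and first derivatives of members of $\mathcal F(B)$ lie in $\mathcal F(B')$ for a constant $B'$. We freely apply our lemmas with such a larger constant.

If $P$ is the Taylor polynomial of $F$ at the origin of total degree $D$, then Cauchy's estimates on the homogeneous parts give

$$\|F-P\|_r\le(r/R)^D\|F\|_R\qquad(r\le R/2).\tag{2}$$

We use the following classical inequalities for polynomials of total degree at most $D$, where $D\geq1$.

- **Bernstein–Walsh.** If $\lambda U$ is the concentric dilate of a polydisc $U$ by $\lambda\ge1$, then $\|P\|_{\lambda U}\le\lambda^D\|P\|_U$. Also $\|P\|_1\le C^D\|P\|_Q$.
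- **Markov and Nikolskii.** On a real cube $S$ of side $\ell$, we have $\|\nabla P\|_S\le2D^2\ell^{-1}\|P\|_S$. Also $\|P\|_Q\le CD^d\|P\|_{L^2(Q)}$.
- **Mahler (1962).** On a polydisc $U$, we have $\|P_1\|_U\|P_2\|_U\le4^{dD}\|P_1P_2\|_U$.

**Lemma 3.1.** *There is a constant $C$ such that the following hold for all $L\ge C$.*

*(a) If $F\in\mathcal F(B)$, there is a polynomial $P$ of degree at most $C\bar L$ with $\|F-P\|_r\le e^{-L}$ for all $r\le L^{1/C}$.*

*(b) If $F\in\mathcal F(B)$ and $2\le r\le L^{1/C}$, then $\|F\|_r\le r^{C\bar L}(\|F\|_Q+e^{-L})$.*

*(c) Let $G$ be holomorphic and bounded by $B$ on the complex $1/B$-neighbourhood of $\mathcal X$. Then $G$ is within $e^{-L}$ on $\mathcal X$ of a polynomial of degree at most $CL$, and*

$$\|\nabla G\|_Q\le L^C(\|G\|_Q+e^{-L}),\qquad\|G\|_Q\le L^C(\|G\|_{L^2(Q)}+e^{-L}).$$

*Proof.* For (a), apply (2) with $R=L^{1/B}$, $r\le\sqrt R$ and $D=\lceil2B(B+1)\bar L\rceil$. The error is at most $R^{-D/2}e^{BL}\le e^{-L}$. Part (b) follows by applying the Bernstein–Walsh inequalities to $P$.

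In (c), the neighbourhood contains a product of Bernstein ellipses, so the tensor Chebyshev coefficients of $G$ decay geometrically. A truncation of degree $O(L)$ therefore approximates both $G$ and $\nabla G$ to within $e^{-L}$ on $\mathcal X$. Apply the Markov and Nikolskii inequalities to this truncation. ∎

**Lemma 3.2.** *Let $P$ have degree at most $D$, where $D\ge1$, and let $z_0$ maximise $|P|$ on a polydisc of radius $\sigma$. Then $|P(z)|\ge|P(z_0)|/2$ for every $z\in\mathbb C^d$ with $|z-z_0|\le\sigma/(8D)$.*

*Proof.* For $|z-z_0|\le\sigma/D$ we have $|P(z)|\le(1+1/D)^D|P(z_0)|$, and hence $|P(z)-P(z_0)|\le4|P(z_0)|$. Apply the Schwarz lemma on complex lines through $z_0$. ∎

## 4. Results

We first estimate $\pi$. We then show that $\pi$ determines $(T,\eta)$, and quantify this dependence. The main theorem combines these steps.

### 4.1 Estimating the corrupted regression function

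**Theorem 4.1** (Corrupted regression bound). *Suppose that Assumptions 1, 2 and 4 hold, and let $Q$ be the cube in Assumption 4. For $n\ge C$, with probability at least $1-e^{-(\log n)^2}$,*

$$\|\hat\pi-\pi\|_Q\le(\log n)^Cn^{-1/2}.$$

*Proof.* Uniformly over $\Theta$, we have $\pi_i\ge T_{ii}\eta_i\ge c$ on $\mathcal X$. The denominator $a\sum_je^{f_j}$ of $\pi$ is at least $c$ on $\mathcal X$, and its gradient is bounded on $\{|z|\le2\}$. Hence $\pi$ is holomorphic and bounded on a fixed neighbourhood of $\mathcal X$.

By Lemma 3.1(c), every $\pi_i$ is within $n^{-2}$ of a ball of radius $2$ in a polynomial space of dimension $O((\log n)^d)$. Thus the corrupted regression functions have a $1/n$-net in $\|\cdot\|_{\mathcal X}$, drawn from the model, of log-cardinality at most $C(\log n)^{d+1}$.

For a member $\pi'$ of the net, put

$$Z=\log\frac{\pi_{\tilde Y}(X)}{\pi'_{\tilde Y}(X)},\qquad v=\int|\pi-\pi'|^2d\mu.$$

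Then $|Z|\le C$ and $\mathbb EZ^2\le Cv$, while Pinsker's inequality gives $\mathbb EZ\ge v/2$. By Bernstein's inequality and a union bound, with the stated probability the sample mean of $Z$ is at least $v/4-C(\log n)^{d+1}/n$ for every member of the net.

For the member nearest to $\hat\pi$, this sample mean is at most $C/n$, because $\hat\pi$ has at least the likelihood of $\pi$. Therefore $\int|\hat\pi-\pi|^2d\mu\le C(\log n)^{d+1}/n$. Assumption 4 and Lemma 3.1(c), with $L=\log n$, finish the proof. ∎

### 4.2 Identifiability without anchor points

The next result places no growth restriction on the logits. It therefore also covers neural networks of any depth with an entire activation, such as GELU.

**Theorem 4.2** (Identifiability). *Let $\eta=\operatorname{softmax}(f)$ and $\eta'=\operatorname{softmax}(g)$ have entire logits. Let $T=A/a$ and $T'=A'/a'$ be transition matrices satisfying Assumption 1, where $A,A',a,a'$ are entire of finite order and $a,a'>0$ on $\mathcal X$. Suppose that no $f_i-f_j$ with $i\ne j$ is a polynomial. If $T\eta=T'\eta'$ on a non-empty open subset of $\mathcal X$, then $T=T'$ and $\eta=\eta'$ on $\mathcal X$.*

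*If $T$ and $T'$ are constant, it suffices that no such difference is constant.*

We use the classical extension of Picard's theorem due to Borel (1897); see Yang & Yi (2003, Chapter 1).

**Borel's theorem.** *Let $\psi_1,\dots,\psi_k$ be entire functions, no two of which differ by a polynomial. If $u_1,\dots,u_k$ are entire of finite order and $\sum_ju_je^{\psi_j}\equiv0$, then every $u_j\equiv0$. For constant $u_j$, it suffices that no two $\psi_j$ differ by a constant.*

The statement on $\mathbb C^d$ follows from that on $\mathbb C$. Indeed, we may restrict to a line through the origin on which none of the countably many non-zero homogeneous parts of the $u_j$ and $\psi_i-\psi_j$ vanishes identically.

*Proof of Theorem 4.2.* Write

$$M=(T')^{-1}T=N/m,\qquad N=a'\operatorname{adj}(A')A,\qquad m=a\det A'.\tag{3}$$

The entries of $N$ have finite order, and $\det N\not\equiv0$. On the open set we have $\eta'=M\eta$, so the functions $S_i=\sum_jN_{ij}e^{f_j}$ satisfy $S_l=S_ie^{g_l-g_i}$. Multiplying the vector $S$ by the first row of $\operatorname{adj}(N)$ gives, for each $i$,

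$$\Big(\sum_jN_{ij}e^{f_j}\Big)\Big(\sum_l\operatorname{adj}(N)_{1l}\,e^{g_l-g_i}\Big)=(\det N)\,e^{f_1}.\tag{4}$$

By the identity theorem, (4) holds on $\mathbb C^d$.

Let $V$ be the additive group of entire functions modulo polynomials. In a finite sum of terms $ue^\psi$, with each $u$ of finite order, we can merge terms whose exponents agree in $V$. By Borel's theorem, the set of classes left with a non-zero coefficient is determined by the sum. Call this set its support.

The group $V$ is torsion-free, so it has a total order compatible with addition. The largest element of the support of a product is the sum of the largest elements for the two factors, and likewise for the smallest. The right side of (4) has a one-point support, so both factors do too.

The $f_j$ are distinct in $V$. Hence each row of $N$ has exactly one entry that is not identically zero. These entries lie in distinct columns, since $\det N\not\equiv0$. The columns of $M$ sum to one, so $M$ is a permutation matrix. In both $T'$ and $T=T'M$, the unique largest entry of each row is on the diagonal. Therefore $M=I$, and $\eta=\eta'$ follows by analyticity.

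For constant matrices, repeat the argument with constant coefficients and with $V$ the entire functions modulo constants. ∎

### 4.3 A quantitative Borel theorem

We now show that if a sum of exponentials is small on a real cube, then its coefficients are almost as small. The loss depends on how far into $\mathbb C^d$ one must go before the exponents separate.

**Theorem 4.3** (Coefficient bound). *For each $k$ there is a constant $C=C(k,d,B)$ with the following property. Let $u_j,\psi_j\in\mathcal F(B)$ for $j\le k$, and put $E=\sum_{j=1}^ku_je^{\psi_j}$. Suppose that $2\le r\le L^{1/C}$ and*

$$\|\nabla(\psi_1-\psi_j)\|_r\ge L^C\qquad(2\le j\le k).$$

*Then*

$$\|u_1\|_Q\le r^{C\bar L}\big(\|E\|_Q+e^{-L}\big).$$

When $r=L^{o(1)}$, the factor $r^{C\bar L}$ is $e^{o(L)}$. Only the first exponent has to be separated from the others, which will matter in Section 4.4. Estimates in a related spirit, for polynomials on the graph of an entire function, appear in Coman & Poletsky (2007).

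We follow Borel's method of eliminating one term at a time by differentiation. The next lemma shows that an elimination step cannot make a coefficient much smaller.

**Lemma 4.1.** *There is a constant $C$ with the following property. Let $2\le r\le L^{1/C}$, and let $u,v,\chi\in\mathcal F(B)$ satisfy $\|u\|_Q,\|v\|_Q\ge e^{-L}$ and $\|\chi\|_r\ge L^4$. Then $w=v\,\partial u-u\,\partial v+uv\chi$ satisfies*

$$\|w\|_Q\ge r^{-C\bar L}\|u\|_Q\|v\|_Q.$$

*Proof.* We find a complex point at which the last term of $w$ dominates, and then return to $Q$. The constants $C_1,\dots,C_4$ below do not depend on $C$, which is chosen last. Note that $L\ge2^C$.

*Step 1: a polydisc on which $\chi$ is large.* Let $J=\lceil2B(4r)^B\rceil$. By (2), the Taylor polynomial of $\chi$ of degree $J$ is within $1$ of $\chi$ on $\{|z|\le2r\}$. Let $z_1$ maximise the modulus of this polynomial on $\{|z|\le r\}$, and let $U$ be the polydisc with centre $z_1$ and radius $\sigma=r/(8J)$. Then $U\subseteq\{|z|\le2r\}$, and Lemma 3.2 gives

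$$|\chi|\ge L^4/3\quad\text{on }U.$$

Moreover $16J\le r^{C_1}\le L$, so $\sigma\ge1/L$.

*Step 2: a point at which $uv$ is not too small.* Apply Lemma 3.1(a) with $6L$ in place of $L$. This gives polynomials $P_1,P_2$ of degree at most $D=\lceil C_2\bar L\rceil$ that are within $e^{-6L}$ of $u,v$ on $\{|z|\le3r\}$. In particular, $\|P_1\|_Q\ge\|u\|_Q/2$ and $\|P_2\|_Q\ge\|v\|_Q/2$.

Let $z_2$ maximise $|P_1P_2|$ on $U$. The dilate of $U$ by $16J$ has radius $2r$ and contains $Q$. The Mahler and Bernstein–Walsh inequalities therefore give

$$|P_1P_2(z_2)|\ge4^{-dD}(16J)^{-2D}\|P_1\|_Q\|P_2\|_Q\ge\beta,\qquad\beta:=r^{-C_3\bar L}\|u\|_Q\|v\|_Q.$$

Since $r^{C\bar L}\le e^L$, we have $\beta\ge e^{-3L}$.

*Step 3: there is no cancellation at $z_2$.* By Lemma 3.2, the product $P_1P_2$ has no zero within distance $\sigma/(16D)$ of $z_2$. Factorise $P_1$ and $P_2$ on the complex line through $z_2$ in the direction of $\partial$. There are at most $2D$ roots in total, so at $z_2$

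$$\Big|\frac{\partial P_1}{P_1}\Big|+\Big|\frac{\partial P_2}{P_2}\Big|\le\frac{32D^2}{\sigma}\le L^3.$$

Consequently $W=P_2\partial P_1-P_1\partial P_2+P_1P_2\chi$ satisfies

$$|W(z_2)|\ge(L^4/3-L^3)\beta\ge2\beta.$$

On $\{|z|\le3r\}$, the functions $u,v,\chi$ are bounded by $\exp(B(3r)^B)\le e^{L/4}$. Cauchy's estimates then give $|w(z_2)-W(z_2)|\le e^{-5L}\le\beta$. Hence $\|w\|_{2r}\ge\beta$.

*Step 4: return to $Q$.* We have $w\in\mathcal F(B')$. Lemma 3.1(b), with $6L$ and $2r$ in place of $L$ and $r$, gives

$$\|w\|_Q\ge r^{-C_4\bar L}\beta-e^{-6L}.$$

If $C\ge C_3+C_4+1$, the first term is at least $e^{-3L}$, so the subtraction removes at most half of it. The claim follows. ∎

*Proof of Theorem 4.3.* We use induction on $k$, for all $B$ simultaneously. Below, $C'$ denotes constants that do not depend on the final choice of $C$.

Each $e^{\psi_j}$ is bounded above and below on $Q$ by positive constants. This settles $k=1$. For $k\ge2$, it allows us to divide by $e^{\psi_k}$, enlarge $B$, and assume $\psi_k=0$.

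If $\|u_1\|_Q\le e^{-L}$, there is nothing to prove. If $\|u_k\|_Q\le e^{-L}$, apply the induction hypothesis to $E-u_k$. Assume therefore that both norms exceed $e^{-L}$.

Choose $\partial$ with $\|\partial\psi_1\|_r\ge L^C$, and set $w_j=u_k\partial u_j-u_j\partial u_k+u_ju_k\partial\psi_j$. Then

$$\sum_{j<k}w_je^{\psi_j}=u_k\,\partial E-E\,\partial u_k.$$

By Lemma 3.1(c), applied to $E$ and to $u_k$, the right side is at most $L^{C'}\|u_k\|_Q(\|E\|_Q+e^{-L})$ in modulus on $Q$. Apply the induction hypothesis to the left side, with $2L$ in place of $L$. Since $e^{-2L}\le\|u_k\|_Qe^{-L}$, we obtain

$$\|w_1\|_Q\le r^{C'\bar L}\|u_k\|_Q\big(\|E\|_Q+e^{-L}\big).$$

Lemma 4.1 gives $\|w_1\|_Q\ge r^{-C'\bar L}\|u_1\|_Q\|u_k\|_Q$. Comparing the two bounds and cancelling $\|u_k\|_Q$ completes the induction. ∎

### 4.4 Stable recovery of the noise

Let $\Theta_0\subseteq\Theta$ be a compact set of non-polynomial parameters. Define $\varrho(t)$ as the least $r\ge2$ such that $\|\nabla(f_i-f_j)\|_r\ge t$ for all $\theta\in\Theta_0$ and all $i\ne j$.

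**Theorem 4.4** (Stability). *There are constants $C$ and $L_0=L_0(\Theta_0,B)$ with the following property. If $\theta\in\Theta_0$, $\theta'\in\Theta$, $L\ge L_0$ and $\|\pi-\pi'\|_Q\le e^{-L}$, then*

$$\|T-T'\|_{\mathcal X}+\|\eta-\eta'\|_{\mathcal X}\le\varrho(L^C)^{C\bar L}e^{-L}.$$

*The right side is $e^{-L+o(L)}$. For $\Theta_0=\Theta_*$, it is $\exp(-L+O(\bar L\log\log L))$.*

The last two assertions follow from a lemma on the growth of $\varrho$.

**Lemma 4.2.** *The function $\varrho$ is finite, and $\log\varrho(t)=o(\log t)$ as $t\to\infty$. If $\Theta_0=\Theta_*$, then $\varrho(t)\le(\log t)^3$ for $t\ge C$.*

*Proof.* Fix $q\ge1$. For each $\theta\in\Theta_0$, every $\nabla(f_i-f_j)$ with $i\ne j$ has a non-zero Taylor coefficient of degree at least $q$. Coefficients are continuous in $\theta$. By compactness, such a coefficient can always be chosen with modulus at least some fixed $c_q>0$. Cauchy's estimate gives $\|\nabla(f_i-f_j)\|_r\ge c_qr^q$ for $r\geq1$. Since $q$ is arbitrary, the first claim follows.

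For the second claim, let $\psi=f_i-f_j$ and $r=(\log t)^3$, and suppose that $\|\nabla\psi\|_r<t$. Then $\|\psi\|_r\le2B+drt\le t^2$. By (2), the Taylor polynomial $P$ of degree $D=\lceil3\log t\rceil$ satisfies $\|\psi-P\|_{r/2}\le1$. In particular, $|P|\le2B+1$ on $[-r/2,r/2]^d$. Markov's inequality for $P$ and Cauchy's estimate for $\psi-P$ give

$$\|\nabla\psi\|_{\mathcal X}\le\frac{2D^2(2B+1)+4}{r}=O(1/\log t).$$

For large $t$ this contradicts Assumption 3. ∎

*Proof of Theorem 4.4.* Write $\theta'=(g,A',a')$, and take $M,N,m$ from (3). Put $\Delta=M-I$ and $\delta=\|\Delta\|_Q$.

First, $\delta\to0$ as $L\to\infty$, uniformly in $\theta,\theta'$ and $Q$. Otherwise compactness would give a limiting pair and a limiting cube on which $\pi=\pi'$ but $T\neq T'$, contrary to Theorem 4.2. Define $\Lambda$ by $e^{-\Lambda}=\max(e^{-L},\delta^2)$. Then $\Lambda\to\infty$ uniformly as well.

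*Linearisation.* On $Q$ we have $\eta'=M\eta+O(e^{-L})$. Dividing by $\eta_i\geq c$ and taking logarithms gives

$$\log(\eta_i'/\eta_i)=\sum_l\Delta_{il}e^{f_l-f_i}+O(e^{-\Lambda}).$$

Subtract the same equation for a class $k$. The softmax normalisers cancel, leaving $H_{ik}=(g_i-g_k)-(f_i-f_k)$ on the left. After multiplying by $m$ we obtain

$$\sum_lm\Delta_{il}\,e^{f_l-f_i}-\sum_lm\Delta_{kl}\,e^{f_l-f_k}-mH_{ik}=O(e^{-\Lambda})\quad\text{on }Q.\tag{5}$$

This is a sum of $2K+1$ exponential terms, the last with exponent zero. Since $m\Delta=N-mI$, all coefficients and exponents lie in $\mathcal F(B')$. Let $C_0$ be the corresponding constant in Theorem 4.3, and put $r=\varrho(\Lambda^{C_0})$. By Lemma 4.2, we have $r\le\Lambda^{1/C_0}$ for large $L$.

*Isolating one coefficient.* Fix $i\ne j$. We must choose $k$ so that $f_j-f_i$ is separated from all the other exponents in (5). By the definition of $r$, there are a point $z$ with $|z|\le r$, a coordinate derivative $\partial$ and a complex number $\omega$ of modulus one such that

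$$\operatorname{Re}\big(\omega\,\partial(f_j-f_i)(z)\big)\ge\Lambda^{C_0}.$$

Choose $k$ to maximise $\operatorname{Re}(\omega\,\partial f_k(z))$. Then for every $l$,

$$\operatorname{Re}\Big(\omega\,\partial\big[(f_j-f_i)-(f_l-f_k)\big](z)\Big)\ge\Lambda^{C_0}.$$

This handles the second sum in (5). Each remaining exponent differs from $f_j-f_i$ by $f_j-f_l$ for some $l\neq j$, and so is separated from it by the definition of $r$.

Theorem 4.3 now bounds $\|m\Delta_{ij}\|_Q$. On $\mathcal X$ we have $|m|\ge B^{-K-2}$. The columns of $\Delta$ sum to zero, so its off-diagonal entries control its diagonal. Hence

$$\delta\le r^{C\bar\Lambda}e^{-\Lambda}=e^{-\Lambda+o(\Lambda)}.$$

For large $L$ this forces $\delta^2<e^{-\Lambda}$. Thus $\Lambda=L$ and $\delta\le r^{C\bar L}e^{-L}$.

*From $Q$ to $\mathcal X$.* The entries of $a'A-aA'=aa'T'\Delta$ are $O(\delta)$ on $Q$. By (5), every $H_{ik}$ is $O(\delta+e^{-L})$ on $Q$. All these functions lie in $\mathcal F(B')$. Lemma 3.1(b), with radius $2$, therefore bounds them by $2^{C\bar L}(\delta+e^{-L})$ on $\mathcal X$. The theorem follows, because $aa'\ge B^{-2}$ and softmax is Lipschitz in the logit differences. ∎

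### 4.5 Main result: The minimax rate without anchor points

Let $\mathcal P$ be the set of pairs $(\mu,\theta)$ satisfying Assumptions 1–5. Let $\mathcal P_{\mathcal H}\subseteq\mathcal P$ consist of those with Gaussian kernel logits and constant $T$.

**Theorem 4.5.** *There are constants $C,c>0$, $n_0$ and $B_0=B_0(d,K,\alpha,\gamma)$ such that the following hold for $n\ge n_0$.*

*(i) For every member of $\mathcal P$, Algorithm 1 satisfies*

$$\|\hat T-T\|_{\mathcal X}+\|\hat\eta-\eta\|_{\mathcal X}\le n^{-\frac12+C\tau_n}$$

*with probability at least $1-e^{-(\log n)^2}$. Moreover,*

$$\mathbb E\,\mathcal E(\hat\phi)\le n^{-\frac{1+\alpha}2+C\tau_n}.$$

*(ii) If $B\ge B_0$, then every estimator $\check T$ and every learned classifier $\check\phi$ satisfy*

$$\sup_{\mathcal P_{\mathcal H}}\mathbb E\|\check T-T\|_{\mathcal X}\ge n^{-\frac12+c\tau_n},\qquad\sup_{\mathcal P_{\mathcal H}}\mathbb E\,\mathcal E(\check\phi)\ge n^{-\frac{1+\alpha}2+c\tau_n}.$$

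*(iii) If $B\ge B_0$ and the labels are known to be clean, so that $T=I$, then the minimax excess risk over either class lies between $c\,n^{-\frac{1+\alpha}2}$ and $n^{-\frac{1+\alpha}2+C/\log\log n}$.*

Since $1/\log\log n=o(\tau_n)$, the ratio of the minimax risks with and without unknown noise is $n^{\Theta(\tau_n)}$.

*Proof.* For (i), Theorem 4.1 allows us to apply Theorem 4.4 with $\Theta_0=\Theta_*$ and $e^{-L}=(\log n)^Cn^{-1/2}$. Here $\bar L\log\log L=O(\tau_n\log n)$, which gives the estimation bound.

We then use the standard plug-in argument (Audibert & Tsybakov, 2007). If $\|\hat\eta-\eta\|_{\mathcal X}\le\xi$, the integrand in $\mathcal E(\hat\phi)$ is at most $2\xi$, and it vanishes unless $\operatorname{gap}\le2\xi$. Therefore

$$\mathcal E(\hat\phi)\le B(2\xi)^{1+\alpha}.\tag{6}$$

The failure event adds at most $e^{-(\log n)^2}$ to the expectation.

For the upper bound in (iii), run Algorithm 1 with $T$ fixed to $I$. By Theorem 4.1, the logit differences are estimated on $Q$ to within $(\log n)^Cn^{-1/2}$. Lemma 3.1(b), with $r=2$ and $L=\log n$, extends this to $\mathcal X$ at the cost of a factor $n^{C/\log\log n}$. Now apply (6).

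The lower bounds are proved in Appendix A. ∎

The same proof applies if Assumption 3 is replaced by membership of any compact set of non-polynomial parameters. Part (i) then holds with $o(1)$ in place of $C\tau_n$.

#### 4.5.1 On choosing $B$

Algorithm 1, run over $\Theta$, needs only $B$. It does not use $\alpha$, the cube in Assumption 4, or whether the noise depends on the instance.

If $B$ is unknown, it can be allowed to grow slowly. Let $C(B)$ and $n_0(B)$ be the constants in the estimation bound of part (i), which does not use Assumption 5. Take $B_n$ to be the largest integer $B\le n$ with $n_0(B)\le n$ and $C(B)\le\tau_n^{-1/2}$. Then $B_n\to\infty$. The resulting single procedure has excess risk at most $n^{-(1+\alpha)/2+o(1)}$ for every distribution that satisfies our assumptions with some $B$ and $\alpha$.

## 5. Discussion: Failure of identifiability outside the model

Identification through the link function has been criticised as sensitive to the model (Hastie & Fithian, 2013). Theorem 4.4 gives a stability guarantee within an infinite-dimensional model. The following two-class examples show that its main hypotheses cannot be dropped. Write

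$$T_p=\begin{pmatrix}1-p&0\\p&1\end{pmatrix},\qquad h(x)=x_1e^{-\gamma x\cdot x}.$$

**Example 1** (Analytic logits are not enough). For a constant $s\in(0,1)$,

$$T_s\operatorname{softmax}(h,0)=\operatorname{softmax}\big(h+\log(1-s),\ \log(1+se^h)\big).\tag{7}$$

Given any $R$, the logits on the right are holomorphic and bounded on $\{|z|\le R\}$ once $s$ is small. Thus a noisy model and a clean model, both analytic on that polydisc, generate the same data. Their Bayes classifiers differ on an open set, so for uniform $\mu$ no learner is consistent for both. The same obstruction applies to Hölder and Sobolev classes, which is why they need a further condition such as the range assumption.

**Example 2** (The noise must grow more slowly than the odds). For any function $F$ and small $s>0$,

$$\operatorname{softmax}(F,0)=T_{p(x)}\operatorname{softmax}(F+s,0),\qquad p=\frac{1-e^{-s}}{1+e^F}.$$

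If $F=x_1$, this noise satisfies Assumption 2. Hence ordinary logistic regression is not identifiable under our instance-dependent noise, although Gaussian kernel logistic regression is. If $F=h$, the noise is a ratio of entire functions whose denominator has infinite order. Hence the finite order condition on the noise cannot be omitted either.

## 6. Conclusions

For Gaussian kernel logistic regression, and more generally for bounded entire logits of finite order, unknown label noise leaves the minimax exponent unchanged. This holds without anchor points, for any number of classes, and for a dense family of instance-dependent noise mechanisms. The remaining cost is a factor $n^{\Theta(\log\log\log n/\log\log n)}$, and no method avoids it.

These conclusions are asymptotic. The sequence $\tau_n$ decays very slowly, the constants depend on the dimension and the number of classes, and $n_0$ comes from a compactness argument. The guarantee also concerns a global maximiser of a non-concave likelihood. Explicit constants and an efficient algorithm with the same rate remain open.

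## Appendix A. Proof of the lower bounds in Theorem 4.5

We approximate the clean model in (7) by Gaussian kernel logits, and apply Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Throughout, $n$ is large and

$$L=\log n,\qquad s=n^{-\frac12+\frac{\tau_n}{10}},\qquad h(x)=x_1e^{-\gamma x\cdot x}\in\mathcal H.$$

**Lemma A.1.** *There is $u\in\mathcal H$, depending on $n$, such that $\|u\|_{\mathcal H}=o(1)$ and*

$$\|u-\log(1+se^h)\|_{\mathcal X}=o(n^{-1/2}).$$

*Proof.* Let $R=(\log L)^{1/4}$. Then $\|h\|_R\le Re^{\gamma dR^2}\le\sqrt L$ and $se^{\sqrt L}\le1/2$. Hence

$$F(z)=e^{\gamma z\cdot z}\log\big(1+se^{h(z)}\big)$$

is holomorphic near $\{|z|\le R\}$, with $\|F\|_R\le se^{2\sqrt L}$. Let $P$ be its Taylor polynomial of degree $D=\lceil\bar L/2\rceil$, and put $u(x)=P(x)e^{-\gamma x\cdot x}$.

We have $R^{-D}\le n^{-\tau_n/8}$. By (2), the error on $\mathcal X$ is at most

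$$se^{2\sqrt L}R^{-D}\le n^{-1/2}\exp\big(2\sqrt L-L\tau_n/40\big)=o(n^{-1/2}).$$

Each coefficient of $P$ of degree $q$ has modulus at most $se^{2\sqrt L}R^{-q}$. Also $2\gamma R^2\ge1$, and $\nu!\le D^D\le L\sqrt n$ for each monomial $x^\nu$ of degree at most $D$. The basis (1) therefore gives

$$\|u\|_{\mathcal H}^2\le s^2e^{4\sqrt L}(D+1)^dL\sqrt n=n^{-1/2+o(1)}.\qquad∎$$

*Proof of Theorem 4.5(ii).* Define logits

$$f_1=h,\qquad f_2=0,\qquad f_j=(j-1)h-K-1\quad(j\ge3),$$

and let $g=(h+\log(1-s),\,u,\,f_3,\dots,f_K)$. Let $T$ be the identity matrix with its first column replaced by $(1-s,s,0,\dots,0)^\top$. We compare the noisy model $(f,T)$ with the clean model $(g,I)$.

Both have Gaussian kernel logits and satisfy Assumptions 1–3 when $B\ge B_0$. For Assumption 3, note that $\partial_1h(0)=1$ and $\nabla u(0)=o(1)$. By the calculation in (7) and Lemma A.1, their corrupted regression functions differ by $o(n^{-1/2})$ uniformly on $\mathcal X$. Their entries are bounded below. Hence, for any common marginal, the Kullback–Leibler divergence between the two laws of the sample tends to zero.

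Choose $x_n\to0$ on the first coordinate axis with $h(x_n)=s$. At this point,

$$f_1-f_2=s,\qquad g_1-g_2=s+\log(1-s)-\log(1+se^s)+o(s)=-s+o(s).$$

The other logits are at most $-2$ on $\mathcal X$. So the Bayes label at $x_n$ is $1$ in the first model and $2$ in the second. There is a constant $c_1=c_1(d,K,\gamma)\in(0,1)$ such that, in both models, the gap is at least $c_1s$ at $x_n$ and at least $c_1$ on $[1/2,1]^d$.

Let $\mu$ put mass $s^\alpha/2$ at $x_n$ and spread the rest uniformly on $[1/2,1]^d$. Assumption 4 holds. In both models, $\mu(\operatorname{gap}\le\xi)$ is zero for $\xi<c_1s$ and at most $s^\alpha/2$ for $\xi<c_1$. It is therefore at most $(\xi/c_1)^\alpha$ for all $\xi>0$, and Assumption 5 holds when $B_0\ge c_1^{-\alpha}$.

By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$. Any learned classifier thus misses the Bayes label at $x_n$ with probability at least $1/4$ in one of the models. In that model, its expected excess risk is at least $c_1s^{1+\alpha}/8$. Similarly, since $|T-I|=s$, any estimator of the transition matrix has expected error at least $s/8$ in one of the models. Substituting the value of $s$ proves (ii). ∎

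*Proof of the lower bound in Theorem 4.5(iii).* Take $s=c_2n^{-1/2}$ and $g=(f_1-2s,f_2,\dots,f_K)$, with clean labels in both models. Define $x_n$ and $\mu$ from $s$ as above. The divergence between the two laws of the sample is at most $Cns^2$, which is at most $1/2$ for small $c_2$. The same argument gives excess risk at least $c\,s^{1+\alpha}$. ∎
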